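\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\F}{\mathcal F}
\newcommand{\Y}{\mathcal Y}
\newcommand{\phin}{\varphi_{\mathrm{in}}}
\newcommand{\phout}{\varphi_{\mathrm{out}}}
\newcommand{\pbar}{\bar\varphi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\Av}{Av}

\title{\textbf{Optimal overlap and continuity of the recovery transition in the weight-dependent random connection model with weak decay}}
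\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study community recovery in the weight-dependent random connection model with preferential attachment kernel of parameter $\gamma\in(0,1)$, in any dimension $d\geq1$ and with any number $k\geq2$ of symmetric communities. Positions, ages and parameters are known. The profiles decay like $t^{-\delta}$ or faster, $\delta>1$, and their difference has exactly this order. In the weak decay regime, that is $\delta<2$ or $\delta(1-\gamma)<1$, we show that (i) at \emph{every} intensity $\lambda$, the optimal overlap converges to the value $\Gamma(\lambda)$ achieved by an oracle that knows all distant labels, at a polynomial rate that is uniform across the critical point; (ii) $\Gamma$ is locally H\"older continuous, so the transition is continuous for every $k$ and weak recovery is possible exactly when $\lambda$ exceeds a critical intensity; (iii) polynomial-time algorithms come arbitrarily close to $\Gamma(\lambda)$. The critical intensity is finite. It is positive if $\gamma<\delta/(\delta+1)$ and zero if $\gamma>\delta/(\delta+1)$. The proofs rest on a stability property, derived from the scale invariance of the kernel: $\varepsilon$ bits of arbitrary side information per unit volume raise the limiting overlap by at most a power of $\varepsilon$.
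\end{abstract}

\noindent{\bf Keywords:} community detection, random connection models, preferential attachment, phase transition, side information

\section{Introduction}

In a sparse network some nodes have too few connections to be classified, so communities can only be recovered in part. The basic quantity is then the best achievable overlap with the true partition, as a function of the density of the network. One would like to identify this function, to understand how it leaves zero, and to know whether it can be reached efficiently.

For the stochastic block model with two communities, the optimal overlap is given by a reconstruction problem on a tree \cite{mns,yp}. With many communities a different picture is predicted: the optimal overlap jumps at the threshold, and efficient algorithms fail in a whole interval above it \cite{decelle}. This theory relies on locally tree-like graphs and does not apply to geometric networks.

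In the Euclidean setting, Abbe, Baccelli and Sankararaman \cite{abbe} established a phase transition for weak recovery. They bounded its location through an easier problem, \emph{information flow from infinity}, in which all labels far from a given node are revealed. Efficient optimal estimators on amenable graphs have been constructed in the presence of a small amount of side information \cite{em,elalaoui}. Bernard and Lachi\`eze-Rey \cite{bl} introduced communities into the weight-dependent random connection model (WDRCM) with preferential attachment kernel \cite{gracar2019}, which has power-law degrees. For two communities and $d\geq2$, they proved that the overlap tends to one as the intensity tends to infinity, even without knowledge of ages or profiles. Their results leave open the threshold and the optimal overlap at a given intensity.

We address three problems in this model, for any number of symmetric communities. We assume known ages and parameters, and polynomial profiles in the weak decay regime.
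\begin{itemize}
\item \emph{The optimal overlap.} It converges to the value given by information flow from infinity. There are no exceptional intensities, and no side information is needed.
\item \emph{The nature of the transition.} The limit is locally H\"older continuous in the intensity. The jump predicted for the block model does not occur, however many communities there are.
\item \emph{Computation.} The limit can be approached in polynomial time.
\end{itemize}

Let us describe the strategy. Side information about the labels is a finite resource: as nodes are added to the graph, the total help it gives in predicting their edges is bounded by its size. When edges are long enough, side information that does not help to predict new edges can be replaced by the labels of a much smaller set of nodes. Iterating, we compress it until the remaining labels can be guessed and the guess checked against reserved edges.

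Such a sprinkling argument ordinarily compares intensity $\lambda$ with a slightly larger intensity, and so cannot exclude a jump. The preferential attachment kernel removes this obstruction. If the added nodes are younger than all existing ones, the enlarged graph is a dilated copy of the model \emph{at the same intensity}.

For percolation in the weak decay regime, continuity is due to Berger \cite{berger} in the homogeneous case and to M\"onch \cite{moench} in the inhomogeneous case. Hutchcroft \cite{hutchcroft} obtained power-law bounds in the homogeneous case. Our compression step is an information-theoretic counterpart of their observation that long edges force large clusters to merge. Those proofs use clusters and correlation inequalities, which are not available for our posterior distributions. We also use the pinning lemma \cite{montanari,rt}, the informative pairs of \cite{abbe}, and a renormalisation in the style of \cite{ns}.

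Section~\ref{sec:compression} proves the compression result. Section~\ref{sec:stability} derives stability and continuity, Section~\ref{sec:recovery} constructs the estimators, and Section~\ref{sec:critical} studies the critical intensity.

\section{Model and main results}

\subsection{Marked process and connection kernel}

Fix $d\geq1$, $k\geq2$ and $\gamma\in(0,1)$. Nodes are the points $X=(x,u_X)$ of a Poisson process of intensity $\lambda$ on $\R^d\times(0,1]$, with position $x$ and age $u_X$. Nodes with small $u_X$ are called old. Each node has an independent uniform label $\sigma_X\in\{1,\dots,k\}$. Set
\[
g(u,v)=(u\wedge v)^\gamma(u\vee v)^{1-\gamma},\qquad \kappa_{XY}=g(u_X,u_Y)|x-y|^d.
\]
Given nodes and labels, edges are independent. The edge $X\sim Y$ is present with probability $\phin(\kappa_{XY})$ if $\sigma_X=\sigma_Y$ and $\phout(\kappa_{XY})$ otherwise, where the profiles are measurable with values in $[0,1]$. For $k=2$ this is the model of \cite{bl}.

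Let $e_1,\dots,e_k\in\R^{k-1}$ be unit vectors with mutual inner products $-1/(k-1)$, let $\mathbb S$ be their convex hull, and write $e_X=e_{\sigma_X}$. Then $\sum_je_j=0$ and $k^{-1}\sum_je_je_j^\top=I/(k-1)$. A permutation $\pi$ acts through the orthogonal matrix $R_\pi e_j=e_{\pi(j)}$. The connection probability equals
\begin{equation}\label{eq:linear}
\pbar(\kappa_{XY})+\psi(\kappa_{XY})\ip{e_X}{e_Y},\qquad
\pbar=\frac{\phin+(k-1)\phout}{k},\quad \psi=\frac{k-1}k(\phin-\phout).
\end{equation}
Put $\varphi^+=\max(\phin,\phout)$. We use two assumptions.
\begin{description}
\item[(P)] There are $\delta>1$ and $t_0,c_0,C_0>0$ such that $|\psi(t)|\geq c_0t^{-\delta}$ and $\varphi^+(t)\leq C_0t^{-\delta}$ for $t\geq t_0$.
\item[(W)] Either $\delta<2$ or $\delta(1-\gamma)<1$.
\end{description}
Neither monotonicity nor assortativity is required. Under (W), a large window contains polynomially many edges whose length is comparable to its side.

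Let $B_n$ be the centred cube of volume $n$, let $V_n$ be the set of nodes located in it, and let $G_n$ be the induced graph with positions and ages. For $h\geq1$, define $G_{n,h}\supset G_n$ in the same way from a process with ages in $(0,h]$.

\begin{remark}[Scale invariance]\label{rem:scaling}
The map $(x,u)\mapsto(h^{1/d}x,u/h)$ preserves Lebesgue measure and every $\kappa_{XY}$, as observed in \cite{gracar2019}. It therefore turns $G_{n,h}$ into a copy of $G_{nh}$ with the same intensity and profiles.
\end{remark}

\subsection{Observations and inference problems}

\begin{definition}[Overlap and side information]
The overlap of a labelling $\hat\sigma$ of $V_n$ is
\[
\ov_n=\max_\pi\frac1{|V_n|}\sum_{X\in V_n}\ip{e_{\hat\sigma_X}}{R_\pi e_X}\in[0,1],
\]
with value $1$ if $V_n=\varnothing$. Weak recovery is possible if estimators based on $G_n$, possibly randomised, satisfy $\Prob(\ov_n\geq c)\to1$ for some $c>0$. \emph{Side information} is any random element $\xi$ of a standard Borel space, jointly distributed with $(G_n,\sigma)$, where $\sigma=(\sigma_X)_{X\in V_n}$. Its \emph{size} is the conditional mutual information $I(\xi;\sigma\mid G_n)$.
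\end{definition}

If a fraction $p$ of the labels is correct in the best orientation, then $\ov_n=(kp-1)/(k-1)$. We measure the quality of a posterior mean $\mu\in\mathbb S$ by
\[
\Phi_1(\mu)=\max_j\ip{\mu}{e_j}\qquad\text{or}\qquad\Phi_2(\mu)=|\mu|^2.
\]
Both functions are convex and $2$-Lipschitz, and $0\leq\Phi_2\leq\Phi_1\leq\sqrt{\Phi_2}\leq1$. The symbol $\Phi$ stands for either of them.

\begin{definition}[Information flow from infinity]
Add a node $o$ at the origin, with uniform age and label. Let $M_r$ be the conditional mean of $e_o$ given the infinite graph, with positions and ages, and the labels of all nodes outside $B_r$. By Jensen's inequality, $\E\Phi(M_r)$ decreases to a limit $\Gamma_\Phi(\lambda)$ as $r\to\infty$. Set
\[
\Gamma=\Gamma_{\Phi_1},\qquad q=\Gamma_{\Phi_2},\qquad \lambda_c=\inf\{\lambda>0:\Gamma(\lambda)>0\}.
\]
\end{definition}
Thus $q\leq\Gamma\leq\sqrt q$. Both functions are nondecreasing, by thinning.

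\subsection{Main results}

\begin{theorem}[Optimal overlap and stability]\label{th:optimal}
Assume {\rm(P)} and {\rm(W)}. For every compact interval $J\subset(0,\infty)$ there are $C,c>0$ such that the following hold for all $\lambda\in J$ and $n\geq1$.
\begin{enumerate}
\item Some estimator based on $G_n$ and the parameters satisfies $\E|\ov_n-\Gamma(\lambda)|\leq Cn^{-c}$.
\item Every estimator based on $G_n$ and on side information of size at most $\varepsilon n$, $\varepsilon\geq0$, satisfies
\[
\E\bigl(\ov_n-\Gamma(\lambda)\bigr)_+\leq C(\varepsilon+1/n)^c.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Continuity of the transition]\label{th:continuity}
Assume {\rm(P)} and {\rm(W)}. For every compact interval $J\subset(0,\infty)$ there are $C,c>0$ such that
\[
|\Gamma(\lambda)-\Gamma(\lambda')|+|q(\lambda)-q(\lambda')|\leq C|\lambda-\lambda'|^c\qquad(\lambda,\lambda'\in J).
\]
Weak recovery is possible if and only if $\lambda>\lambda_c$.
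\end{theorem}

\begin{theorem}[Recovery in polynomial time]\label{th:efficient}
Assume {\rm(P)} and {\rm(W)}, and fix $\lambda,\varepsilon>0$. There is an algorithm with input $G_n$ that, with probability tending to one, achieves $\ov_n\geq\Gamma(\lambda)-\varepsilon$ using $n^{2+o(1)}$ arithmetic operations and evaluations of the connection probabilities.
\end{theorem}

\begin{proposition}[Critical intensity]\label{prop:critical}
Under {\rm(P)}, $\Gamma(\lambda)\to1$ as $\lambda\to\infty$, so $\lambda_c<\infty$. Moreover $\lambda_c>0$ if $\gamma<\delta/(\delta+1)$, and $\lambda_c=0$ if $\gamma>\delta/(\delta+1)$.
\end{proposition}

Since $1-1/\delta<\delta/(\delta+1)$, assumption (W) allows both cases for every $\delta>1$. In the first case $\Gamma(\lambda_c)=0$. In the second, weak recovery is possible at every intensity.

Below, $C,c>0$ may change from line to line. They depend only on $d,k,\gamma,J$, the profiles and the auxiliary exponents. Bounds of the form $Cn^{-c}$ need only be proved for large $n$. We write $\omega_d$ for the volume of the unit ball and
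\[
\Av f_X=\frac1{\lambda n}\sum_{X\in V_n}f_X.
\]
For bounded $f$, replacing $\lambda n$ by $|V_n|$ costs $O(n^{-1/2})$ in $L^1$. Assumptions (P) and (W) hold throughout Sections~\ref{sec:compression}--\ref{sec:recovery}.

\section{Compression of side information}\label{sec:compression}

A \emph{pinning} is side information of the form $(\mathcal P,\sigma|_{\mathcal P})$, where the set $\mathcal P\subset V_n$ of \emph{pins} is independent of labels and edges given the nodes. Its size is at most $\E|\mathcal P|\log k$.

If $\xi$ and $\xi'$ are independent given $(G_n,\sigma)$, the chain rule gives
\begin{equation}\label{eq:subadd}
I(\xi;\sigma\mid G_n,\xi')\leq I(\xi;\sigma,\xi'\mid G_n)=I(\xi;\sigma\mid G_n).
\end{equation}
The size of $(\xi,\xi')$ is then at most the sum of the two sizes. Appending any variable with $L$ values increases a size by at most $\log L$.

We always take side information to be independent of the rest of $G_{n,h}$ given $(G_n,\sigma)$. Define
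\[
A_\Phi(n,\xi;h)=\E\Av\Phi\bigl(\E[e_X\mid G_{n,h},\xi]\bigr),\qquad A_\Phi(n,\xi)=A_\Phi(n,\xi;1).
\]
The average runs over $V_n$ only, so $A_\Phi$ is nondecreasing in $h$.

\subsection{Probing with a young node}

Let $\xi,\xi'$ be as in \eqref{eq:subadd}. Let $\F_h$ be generated by $(G_{n,h},\xi,\xi')$, and $\F_h'$ by $(G_{n,h},\xi')$. A \emph{probe} is an additional node $Z=(z,h)$ with a fresh label. Let $K_h(z)$ be the relative entropy of the law of its edges to $V_n$ given $\F_h$, with respect to their law given $\F_h'$.

\begin{lemma}[Information budget]\label{lem:budget}
We have $\displaystyle\lambda\int_1^\infty\!\!\int_{B_n}\E K_h(z)\dd z\dd h\leq I(\xi;\sigma\mid G_n)$.
\end{lemma}
\begin{proof}
Fix $H>1$. By data processing and \eqref{eq:subadd}, $I(\xi;G_{n,H}\mid G_n,\xi')$ is at most the right-hand side. The positions and ages of the nodes with ages in $(1,H]$ are independent of $(G_n,\xi,\xi')$. Condition on them, and reveal these nodes in increasing order of age, each with its edges to older nodes. The chain rule writes the mutual information as a sum of one term per node. Each term depends only on that node and the older ones. By Mecke's formula, the expected sum is
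\[
\lambda\int_1^H\!\!\int_{B_n}I\bigl(\xi;\text{ edges from }(z,h)\text{ to }G_{n,h}\bigm|\F_h'\bigr)\dd z\dd h.
\]
Keeping only the edges to $V_n$ reduces the integrand to $\E K_h(z)$. Let $H\to\infty$.
\end{proof}

Two elementary facts convert this into a statement about labels. First, for laws $P,P'$ with relative entropy $K$, the Cauchy--Schwarz inequality and the bound $\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dP'})^2\leq K$ give
\begin{equation}\label{eq:hellinger}
(\E_PT-\E_{P'}T)^2\leq2K\,(\E_PT^2+\E_{P'}T^2).
\end{equation}
Second, put
\[
D_{XY}=\E[\ip{e_X}{e_Y}\mid\F_h]-\E[\ip{e_X}{e_Y}\mid\F_h'].
\]
For distinct $X,Y\in V_n$, averaging \eqref{eq:linear} over the label of the probe gives
\begin{equation}\label{eq:wedge}
\Prob(Z\sim X,Z\sim Y\mid\F_h)-\Prob(Z\sim X,Z\sim Y\mid\F_h')
=\frac{\psi(\kappa_{ZX})\psi(\kappa_{ZY})}{k-1}D_{XY}.
\end{equation}

\subsection{One compression step}

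\begin{lemma}[Replacing side information by fewer pins]\label{lem:step}
For every sufficiently small $a>0$ there are $C,c,\varepsilon_0>0$ with the following property. Let $n^{-1/(1+3a)}\leq\varepsilon\leq\varepsilon_0$ and $h_0\in[1,2]$, and let $\xi$ have size at most $\varepsilon n$. There exist $h\in[h_0,h_0+\varepsilon^a]$ and a pinning $\xi'$ with $\E|\mathcal P|\leq\lambda\varepsilon^{1+a}n$ such that, for both $\Phi$,
\[
A_\Phi(n,\xi';h)\geq A_\Phi(n,\xi;h_0)-C\varepsilon^c.
\]
\end{lemma}
\begin{proof}
Set $p=\varepsilon^{1+a}$ and $m=\varepsilon^{-1-2a}$, so that $pm=\varepsilon^{-a}$ and $m\leq\varepsilon^an$. Choose $h$ uniformly in $[h_0,h_0+\varepsilon^a]$. In this proof, $\E$ includes the average over $h$ and over the parameter $p'$ of Case~2. Let
\[
\mu_X=\E[e_X\mid\F_h],\qquad \mu_X'=\E[e_X\mid\F_h'].
\]
We show that
\begin{equation}\label{eq:goal}
\E\Av|\mu_X-\mu_X'|\leq C\varepsilon^c.
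\end{equation}
The same bound then holds for some fixed value of the parameters. This proves the lemma, because $A_\Phi(n,\xi;h_0)\leq\E\Av\Phi(\mu_X)$ and $\Phi$ is Lipschitz.

Nodes of age below $\varepsilon^a$ contribute at most $2\varepsilon^a$ to \eqref{eq:goal}. Let $V^*$ consist of the other nodes of $V_n$. For $X\in V^*$, set
\[
\mathcal A(X)=\{z\in B_n:t_0\leq g(u_X,h)|x-z|^d\leq2t_0\}.
\]
A probe in $\mathcal A(X)$ satisfies $|\psi(\kappa_{ZX})|\geq c$ and $|x-z|^d\leq C\varepsilon^{-a}$. At least one orthant of the full annulus lies in $B_n$, so $|\mathcal A(X)|\geq2^{-d}\omega_dt_0/g(u_X,h)\geq c$. The Poisson sum $\sum_{X\in V^*}\Ind_{\{z\in\mathcal A(X)\}}/|\mathcal A(X)|$ therefore has bounded mean and variance. By Cauchy--Schwarz, every random function $f\geq0$ satisfies
\begin{equation}\label{eq:average}
\frac1n\E\sum_{X\in V^*}\frac1{|\mathcal A(X)|}\int_{\mathcal A(X)}f
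\leq C\Bigl(\frac1n\E\int_{B_n}f^2\Bigr)^{1/2}.
\end{equation}
For $f=\sqrt{K_h}$, Lemma~\ref{lem:budget} bounds the right-hand side by $C\varepsilon^{(1-a)/2}$.

\medskip\noindent\emph{Case 1: $\delta(1-\gamma)<1$.}
Pin all nodes of age at most $p$. Call $z\in B_n$ \emph{covered} if, for each label $j$, there is a node $Y_j\in V_n$ with label $j$, age in $[p/2,p]$ and $m\leq|y_j-z|^d\leq2m$. A given $z$ is uncovered with probability at most $ke^{-cpm}$.

Suppose that $z\in\mathcal A(X)$ is covered. Then $\kappa_{ZY_j}$ has order $\kappa:=p^\gamma m$, and
\[
\varepsilon^{-(1-\gamma)}\leq\kappa\leq\varepsilon^{-(1-\gamma)-2a}.
\]
Since $Y_j$ is pinned, $D_{XY_j}=\ip{\mu_X-\mu_X'}{e_j}$. Apply \eqref{eq:hellinger} to $T=\Ind_{\{Z\sim X,Z\sim Y_j\}}$. Its second moment is at most $C\kappa^{-\delta}$ under both conditional laws. By \eqref{eq:wedge},
\[
\kappa^{-\delta}\,|\ip{\mu_X-\mu_X'}{e_j}|\leq C\bigl(\kappa^{-\delta}K_h(z)\bigr)^{1/2}.
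\]
The $e_j$ span $\R^{k-1}$. Hence, for every $z\in\mathcal A(X)$,
\[
|\mu_X-\mu_X'|\leq C\kappa^{\delta/2}\sqrt{K_h(z)}+2\,\Ind_{\{z\text{ uncovered}\}}.
\]
Now \eqref{eq:average} gives \eqref{eq:goal}, because $\kappa^\delta\varepsilon^{1-a}\leq\varepsilon^{1-\delta(1-\gamma)-(2\delta+1)a}$ and this exponent is positive for small $a$.

\medskip\noindent\emph{Case 2: $\delta<2$.}
Choose $p'$ uniformly in $[0,p]$, and pin each node of $V_n$ independently with probability $p'$. Partition $B_n$ into equal cubes $B$ of volume between $m$ and $2^dm$. Let $V_B$ be the part of $V^*$ in $B$.

We first compare pair correlations. Suppose that $|V_B|\leq2^{d+1}\lambda m$, and let $X\in V_B$ and $z\in\mathcal A(X)$. Let $F(X)$ be the set of $Y\in V_B$ with $|x-y|^d\geq\varepsilon^am$. These nodes satisfy $c\varepsilon^{2a}m\leq\kappa_{ZY}\leq Cm$. For each realisation of $\F_h$, apply \eqref{eq:hellinger} to
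\[
T=\Ind_{\{Z\sim X\}}\sum_{Y\in F(X)}\operatorname{sgn}\bigl(\psi(\kappa_{ZY})D_{XY}\bigr)\Ind_{\{Z\sim Y\}},
\]
with the signs held fixed. The edges are independent given all labels. Both second moments are therefore at most $S+S^2$, where $S=Cm^{1-\delta}\varepsilon^{-2a\delta}$. For small $a$ and $\varepsilon_0$ we have $S\leq1$. By \eqref{eq:wedge},
\[
\frac1m\sum_{Y\in F(X)}|D_{XY}|\leq C\bigl(m^{\delta-1}\varepsilon^{-2a\delta}K_h(z)\bigr)^{1/2}.
\]
We average this using \eqref{eq:average}, noting that $m^{\delta-1}\varepsilon^{-2a\delta}\varepsilon^{1-a}\leq\varepsilon^{2-\delta-7a}$. The expected number of pairs that lie in an overfull cube or have $Y\notin F(X)$ is at most $C\varepsilon^anm$. Since $|D_{XY}|\leq2$, for small $a$ we obtain
\begin{equation}\label{eq:pairs}
\frac1{nm}\E\sum_B\sum_{X,Y\in V_B}D_{XY}^2\leq C\varepsilon^c.
\end{equation}

Next we show that pair correlations nearly factorise, by the pinning lemma \cite{montanari,rt}. Condition on $G_{n,h}$, or on $(G_{n,h},\xi)$, and fix $X$. The entropy of $\sigma_X$ given the pins other than $X$ lies in $[0,\log k]$. Its derivative in $p'$ is
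\[
-\sum_{Y\neq X}I(\sigma_X;\sigma_Y\mid\text{pins other than }X,Y)
\leq-\sum_{Y\neq X}I(\sigma_X;\sigma_Y\mid\xi').
\]
The last sum thus has average at most $(\log k)/p$ over $p'$. By Pinsker's inequality,
\begin{equation}\label{eq:pinning}
\frac1{nm}\E\sum_{X,Y\in V_n}\bigl(\E[\ip{e_X}{e_Y}\mid\F_h]-\ip{\mu_X}{\mu_Y}\bigr)^2\leq\frac C{pm}=C\varepsilon^a.
\end{equation}
The same holds with $\F_h'$ and $\mu'$.

Let $\Delta_B$ be the matrix $(\ip{\mu_X}{\mu_Y}-\ip{\mu'_X}{\mu'_Y})_{X,Y\in V_B}$. It has rank at most $2k$, so $|\operatorname{tr}\Delta_B|\leq\sqrt{2k}\,\|\Delta_B\|_F$ in Frobenius norm. There are at most $n/m$ cubes, and $\mu_X'=\E[\mu_X\mid\F_h']$. Consequently
\[
\frac1n\E\sum_{X\in V^*}|\mu_X-\mu_X'|^2=\frac1n\E\sum_B\operatorname{tr}\Delta_B
\leq C\Bigl(\frac1{nm}\E\sum_B\|\Delta_B\|_F^2\Bigr)^{1/2}\leq C\varepsilon^c,
\]
by \eqref{eq:pairs} and \eqref{eq:pinning}. This proves \eqref{eq:goal}.
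\end{proof}

\subsection{Iteration and rescaling}

\begin{proposition}[Compression at fixed intensity]\label{prop:compression}
For every $b\in(0,1)$ there are $a,c,C,\varepsilon_0>0$ with the following property. Let $n^{-1/2}\leq\varepsilon\leq\varepsilon_0$, let $\xi$ have size at most $\varepsilon n$, and put $n'=(1+2\varepsilon^a)n$. There is a pinning $\xi'$ of $G_{n'}$, at the same intensity, with $\E|\mathcal P|\leq n^b$ and
\[
A_\Phi(n',\xi')\geq A_\Phi(n,\xi)-C\varepsilon^c\qquad\text{for both }\Phi.
\]
\end{proposition}
\begin{proof}
Take $a\leq b/3$ as in Lemma~\ref{lem:step}, and put $\varepsilon_1=\varepsilon$ and $\varepsilon_{i+1}=\varepsilon_i^{1+a/2}$. For small $\varepsilon_0$, the lemma replaces side information of size at most $\varepsilon_in$ by a pinning whose size and mean number of pins are at most $\varepsilon_{i+1}n$. Start from $h_0=1$ and apply it repeatedly, each time from the last value of $h$, until $\varepsilon_i<n^{-1/(1+3a)}$.

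The final pinning has at most $n^{3a}$ pins on average. The total increase of $h$ is at most $\sum_i\varepsilon_i^a\leq2\varepsilon^a$, and the total loss is at most $C\varepsilon^c$. Increase $h$ to $1+2\varepsilon^a$ and apply Remark~\ref{rem:scaling}. Since $\Phi\geq0$, we have $A_\Phi(nh,\xi')\geq A_\Phi(n,\xi';h)/h$, which concludes the proof.
\end{proof}

\section{Stability and continuity}\label{sec:stability}

\subsection{Comparison with information flow from infinity}

Realise the edges by independent uniform variables $U_{XY}$, the edge being present when $U_{XY}$ is below the connection probability. Call a pair \emph{informative} if $U_{XY}\leq\varphi^+(\kappa_{XY})$. The set of informative pairs is independent of the labels. All other pairs are non-edges whatever the labels.

\begin{proposition}[Few pins suffice, and side information does little more]\label{prop:two-sided}
For $\lambda\in J$, $n\geq1$ and both $\Phi$, the following hold.
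\begin{enumerate}
\item For each $b\in(0,1)$ there is a pinning $\xi$, the same for both $\Phi$, with $\E|\mathcal P|\leq n^b$ and $A_\Phi(n,\xi)\geq\Gamma_\Phi-Cn^{-c}$.
\item Every $\xi$ of size at most $\varepsilon n$ satisfies $A_\Phi(n,\xi)\leq\Gamma_\Phi+C\varepsilon^c$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) Let $\xi_\partial$ pin the nodes of $V_n$ that form an informative pair with a node outside $B_n$. Given $(G_n,\xi_\partial)$, the labels of $V_n$ are independent of the rest of the infinite graph and of the outside labels. Indeed, given the informative pairs, the edges leaving $B_n$ depend on $\sigma$ only through the pins. For $x\in B_n$ and $r=2^dn$ we have $B_n\subset x+B_r$. Jensen's inequality and Mecke's formula therefore give
\begin{equation}\label{eq:wired}
A_\Phi(n,\xi_\partial)\geq\E\Phi(M_r)\geq\Gamma_\Phi.
\end{equation}
To count these pins, fix $0<\theta<\min(1,\delta-1,1/\gamma-1)$. Consider a node of uniform age at distance at least $n^{1/(2d)}$ from $B_n^c$. Its mean number of informative pairs leaving $B_n$ is at most
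\[
\lambda\omega_d\iint\frac1{g(u,v)}\int_{g(u,v)\sqrt n}^\infty\varphi^+(t)\dd t\dd u\dd v
\leq Cn^{-\theta/2}\iint g(u,v)^{-1-\theta}\dd u\dd v\leq Cn^{-\theta/2}.
\]
The remaining positions occupy a fraction $O(n^{-1/(2d)})$ of $B_n$. Hence $\xi_\partial$ has size at most $Cn^{1-c}$. Given a large volume $n'$, apply Proposition~\ref{prop:compression} to $\xi_\partial$, with $\varepsilon$ a small negative power of $n'$ and $n=n'/(1+2\varepsilon^a)$. This proves (1) in volume $n'$.

(2) First consider pinnings $\xi'$ of $G_N$ with $\E|\mathcal P|\leq\sqrt N$, and fix $r$. By Cauchy--Schwarz, the mean number of nodes $X$ having a pin in $x+B_r$ is $O(N^{3/4})$. For every other node, the available information is part of that defining $M_r$ at that node, apart from the set $\mathcal P$, which is independent of labels and edges. Jensen's inequality gives $\limsup_NA_\Phi(N,\xi')\leq\E\Phi(M_r)$. Letting $r\to\infty$,
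\begin{equation}\label{eq:few}
\limsup_{N\to\infty}A_\Phi(N,\xi')\leq\Gamma_\Phi.
\end{equation}
Now take $\xi$ as in (2). We may assume $0<\varepsilon\leq\varepsilon_0$. Tile a cube of volume $N$ with translates of $B_n$. In each tile, generate a copy of $\xi$ from the graph and labels of that tile, conditionally independently. Call the collection $\xi_N$. Then $A_\Phi(N,\xi_N)\geq A_\Phi(n,\xi)$.

The size of $\xi_N$ is the mean relative entropy of its law given $(G_N,\sigma)$ with respect to its law given $G_N$. This can only increase if the latter law is replaced by the product of the conditional laws given each tile's graph. So $\xi_N$ has size at most $\varepsilon N$. Apply Proposition~\ref{prop:compression} with $b=1/2$, let $N\to\infty$, and use \eqref{eq:few}.
\end{proof}

\subsection{Local estimates and the converse bound}

Suppose that $B_n$ is tiled by equal cubes of volume $v\geq1$. In each tile, independently, use the pinning of Proposition~\ref{prop:two-sided}(1) with $b=1/2$. Let $\mu_X^{v}$ be the posterior mean of $e_X$ given only the graph and pins of its tile. These \emph{local pins} have total size at most $Cn/\sqrt v$. The tiles are independent and identically distributed up to translation, and
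\begin{equation}\label{eq:local}
|\E\Av\Phi(\mu^v_X)-\Gamma_\Phi|\leq Cv^{-c}.
\end{equation}
Given the position and age of $X$, the matrix $\E[\mu_X^ve_X^\top]$ commutes with every $R_\pi$, by symmetry. It is therefore scalar, and taking traces gives
\begin{equation}\label{eq:scalar}
\E[\mu_X^ve_X^\top]=\frac{\E|\mu_X^v|^2}{k-1}\,I.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:optimal}(2)]
Include any randomness of the estimator $\hat\sigma$ in $\xi$. Let $\pi$ attain the maximum in $\ov_n$, and put $T=\Av\ip{e_{\hat\sigma_X}}{R_\pi e_X}$. Take $v$ of order $\sqrt n$, let $\tau_X$ maximise $j\mapsto\ip{\mu_X^v}{e_j}$, and put $T'=\Av\ip{e_{\tau_X}}{e_X}$. Independence of the tiles and \eqref{eq:local} give $\E|T'-\Gamma|\leq Cn^{-c}$.

Reveal $\xi$, the local pins, $\pi$, and which of $T,T'$ is larger. This side information has size at most $\varepsilon n+Cn^{3/4}$. It determines a labelling $\tau'$ with $\Av\ip{e_{\tau'_X}}{e_X}=\max(T,T')$. Proposition~\ref{prop:two-sided}(2) gives $\E\max(T,T')\leq\Gamma+C(\varepsilon+1/n)^c$. We conclude from
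\[
(T-\Gamma)_+\leq\max(T,T')-\Gamma+|T'-\Gamma|.\qedhere
\]
\end{proof}

\begin{lemma}[Nearly optimal estimates agree]\label{lem:agree}
Let $\xi$ have size at most $\varepsilon n$. Let $\tilde\mu_X\in\mathbb S$ be functions of $(G_n,\xi)$ such that $\E\Av(2\ip{\tilde\mu_X}{e_X}-|\tilde\mu_X|^2)\geq q-\eta$. If $\mu_X^+$ is the posterior mean given $G_n$, $\xi$ and the local pins, then
\[
\E\Av|\tilde\mu_X-\mu_X^+|^2+\E\Av|\mu^v_X-\mu_X^+|^2\leq\eta+C(\varepsilon+1/v)^c.
\]
\end{lemma}
\begin{proof}
For $\nu=\tilde\mu$ and for $\nu=\mu^v$,
\[
\E\Av|\nu_X-\mu_X^+|^2=\E\Av|\mu_X^+|^2-\E\Av\bigl(2\ip{\nu_X}{e_X}-|\nu_X|^2\bigr).
\]
Bound the first term by Proposition~\ref{prop:two-sided}(2). Bound the second by the hypothesis or by \eqref{eq:local}.
\end{proof}

\subsection{Continuity}

\begin{proof}[Proof of Theorem~\ref{th:continuity}]
Let $\lambda'<\lambda$. Obtain the graph of intensity $\lambda$ by adding independent extra nodes to the graph of intensity $\lambda'$. In the latter graph, let $\xi$ pin each node of $V_n$ that forms an informative pair with an extra node or with a node outside $B_n$. Its size is at most $C(\lambda-\lambda')n+Cn^{1-c}$.

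Given this pinning, the labels of $V_n$ are independent of the extra nodes and their edges as well. The argument for \eqref{eq:wired} thus shows that $A_\Phi(n,\xi)$, computed at intensity $\lambda'$, is at least $\Gamma_\Phi(\lambda)$. Apply Proposition~\ref{prop:two-sided}(2) and let $n\to\infty$:
\begin{equation}\label{eq:holder}
\Gamma_\Phi(\lambda')\leq\Gamma_\Phi(\lambda)\leq\Gamma_\Phi(\lambda')+C(\lambda-\lambda')^c.
\end{equation}
In particular, $\Gamma(\lambda)>0$ if and only if $\lambda>\lambda_c$. The assertion on weak recovery then follows from Theorem~\ref{th:optimal}. The first part of that theorem is proved next, and it uses only \eqref{eq:holder} from the present proof.
\end{proof}

\section{Recovery}\label{sec:recovery}

It remains to remove the last $n^b$ pins. For a pair with $\kappa_{XY}\geq t_0$, define the observable variable
\[
W_{XY}=\frac{\Ind_{\{X\sim Y\}}-\pbar(\kappa_{XY})}{\psi(\kappa_{XY})}.
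\]
Given nodes and labels, these variables are independent, and
\begin{equation}\label{eq:W}
\E W_{XY}=\ip{e_X}{e_Y},\qquad |W_{XY}|\leq C\kappa_{XY}^\delta,\qquad \E W_{XY}^2\leq C\kappa_{XY}^\delta.
\end{equation}
Define the \emph{gain} of a family $\hat\mu=(\hat\mu_X)$ of vectors in $\mathbb S$ by
\[
\mathcal G(\hat\mu)=\max_\pi\Av\bigl(2\ip{\hat\mu_X}{R_\pi e_X}-|\hat\mu_X|^2\bigr).
\]

\subsection{Guessing the pins}

\begin{proposition}[Optimal gain without side information]\label{prop:gain}
There is a randomised function $\hat\mu$ of $G_n$ with $\E\mathcal G(\hat\mu)\geq q-Cn^{-c}$.
\end{proposition}
\begin{proof}
The function $\zeta(s)=2-s-\delta(1-\gamma s)$ equals $2-\delta$ at $0$ and $1-\delta(1-\gamma)$ at $1$. By (W), we can fix $s\in(0,1)$ with $\zeta=\zeta(s)>0$. Fix $a,b>0$ with $a<1-s$ and $3a+2b<\zeta$.

Reserve each node independently with probability $n^{-a}$, and set $\hat\mu_X=0$ on reserved nodes. The other nodes form a set $V^\circ$ carrying the model of intensity $\lambda^\circ=(1-n^{-a})\lambda$. By \eqref{eq:holder}, it suffices to prove the bound with $\Av$, $\mathcal G$ and $q$ referring to this model. Let $\Y$ be the set of reserved nodes with ages in $[n^{-s},2n^{-s}]$, which we call \emph{anchors}. Their number is Poisson with mean $\lambda n^{1-s-a}$.

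Choose pins $\mathcal P\subset V^\circ$ as in Proposition~\ref{prop:two-sided}(1). For every assignment $\omega$ of labels to $\mathcal P$, let $\mu^\omega$ be the posterior means given the graph on $V^\circ$ and $\omega$. Set $\mu^\omega=0$ if $\omega$ is impossible. Write $\mu$ for the family given by the true assignment.

\medskip\noindent\emph{Labelling the anchors.}
For $Y\in\Y$, put
\[
w_Y(\mu^\omega)=\sum_X\frac{g(u_X,u_Y)}{\lambda^\circ\omega_dt_0}\,W_{XY}\,\mu_X^\omega,
\]
where the sum runs over $X\in V^\circ$ with $u_X\geq2n^{-s}$ and $t_0\leq\kappa_{XY}\leq2t_0$. Here $|W_{XY}|\leq C$. At a given age, $X$ ranges over an annulus of volume $\omega_dt_0/g(u_X,u_Y)$, which lies between $cn^{\gamma s}$ and $Cn^s$. We claim that an anchor with uniform position satisfies
\begin{equation}\label{eq:vote}
\E\Bigl|w_Y(\mu)-\frac q{k-1}e_Y\Bigr|\leq Cn^{-c_1}
\end{equation}
for some $c_1>0$.

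Take $v$ of order $n^{\gamma s/2}$. Averaging over the position of $Y$ gives
\[
\E|w_Y(\mu)-w_Y(\mu^v)|\leq C\,\E\Av|\mu_X-\mu_X^v|\leq Cn^{-c},
\]
by Lemma~\ref{lem:agree}. Given $Y$ and its label, $w_Y(\mu^v)$ is a sum of independent contributions of the tiles. Each weight is at most $Cn^{-\gamma s}$ and the total weight has mean at most one. The variance is therefore at most $Cvn^{-\gamma s}$.

For all but a fraction $Cn^{-c}$ of the positions of $Y$, all the annuli lie in $B_n$. Each of them is then a union of tiles, up to a fraction $C(vn^{-\gamma s})^{1/d}$ of its volume. By \eqref{eq:W}, \eqref{eq:scalar} and \eqref{eq:local}, the mean of $w_Y(\mu^v)$ is $qe_Y/(k-1)+O(n^{-c})$. This proves \eqref{eq:vote}.

If $q\leq n^{-c_1/2}$, the proposition holds with $\hat\mu=0$, so assume the contrary. For each $\omega$, give $Y$ the label $j$ maximising $\ip{w_Y(\mu^\omega)}{e_j}$. Then change as few labels as possible to make the $k$ class sizes differ by at most one. Call the result $\rho^\omega$.

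Let $\beta$ be $1/|\Y|$ plus the distance between the empirical law of the true anchor labels and the uniform law, with $\beta=1$ if $\Y$ is empty. Then $\E\beta\leq Cn^{-c}$. Let $\beta'$ be the fraction of anchors mislabelled by $\rho^\omega$ for the true $\omega$. Before balancing, this fraction has mean at most $Cn^{-c_1/2}$, by \eqref{eq:vote} and Markov's inequality. Balancing multiplies it by at most a constant and adds at most $C\beta$. Hence $\E\beta'\leq Cn^{-c}$.

\medskip\noindent\emph{Selecting an assignment.}
No edge between $V^\circ$ and $\Y$ with $\kappa_{XY}>2t_0$ has been used so far. Define
\[
S(\omega)=\frac{2(k-1)}{\lambda^\circ n|\Y|}\sum_{\substack{X\in V^\circ,\,Y\in\Y\\ \kappa_{XY}>2t_0}}W_{XY}\ip{\mu_X^\omega}{e_{\rho^\omega_Y}}-\Av|\mu_X^\omega|^2,
\]
and let $\hat\mu=\mu^\omega$ for an $\omega$ that maximises $S$.

Except with probability $Cn^{-c}$, we have $|\mathcal P|\leq n^{2b}$, and $|V^\circ|$ and $|\Y|$ are within a factor two of their means. Work on this event and condition on everything except the unused edges. Every pair in the sum has $\kappa_{XY}\leq Cn^{1-\gamma s}$. By \eqref{eq:W} and Bernstein's inequality, $S(\omega)$ deviates from its conditional mean by more than $n^{-a}$ with probability at most $2\exp(-cn^{\zeta-3a})$. Since $2b<\zeta-3a$, a union bound covers all $k^{|\mathcal P|}$ assignments.

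Pairs with $\kappa_{XY}\leq2t_0$ form an expected fraction $O(n^{\gamma s-1})$ of $V^\circ\times\Y$. Up to an error of that order, uniform in $\omega$, the conditional mean of $S(\omega)$ is
\[
\bar S(\omega)=\frac{2(k-1)}{|\Y|}\sum_{Y\in\Y}\Av\ip{e_X}{e_Y}\ip{\mu^\omega_X}{e_{\rho_Y^\omega}}-\Av|\mu_X^\omega|^2.
\]
Both marginals of the empirical law of $(\sigma_Y,\rho_Y^\omega)$ are within $C\beta$ of uniform. This law is therefore within $C\beta$ of a law with uniform marginals. By Birkhoff's theorem, the latter is a mixture of the laws of $(j,\pi(j))$ with $j$ uniform. For each permutation $\pi$,
\[
\frac{k-1}k\sum_j\ip{e_X}{e_j}\ip{\mu_X^\omega}{e_{\pi(j)}}=\ip{\mu_X^\omega}{R_\pi e_X}.
\]
Thus $\bar S(\omega)\leq\mathcal G(\mu^\omega)+C\beta$ for every $\omega$. For the true $\omega$, the same identity gives
\[
\bar S(\omega)\geq\Av\bigl(2\ip{\mu_X}{e_X}-|\mu_X|^2\bigr)-C(\beta+\beta').
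\]
The selected assignment scores at least as well as the true one. Taking expectations,
\[
\E\mathcal G(\hat\mu)\geq\E\Av|\mu_X|^2-Cn^{-c}\geq q-Cn^{-c}.\qedhere
\]
\end{proof}

\begin{lemma}[From gain to overlap]\label{lem:rounding}
Let $\hat\mu$ be a randomised function of $G_n$ with $\E\mathcal G(\hat\mu)\geq q-\eta$, where $\eta\in[0,1]$. Let $\pi$ attain the maximum in $\mathcal G(\hat\mu)$, and let $\hat\sigma_X$ maximise $j\mapsto\ip{\hat\mu_X}{e_j}$. Then the random variable
\begin{equation}\label{eq:defect}
\Bigl\|\Av\hat\mu_Xe_X^\top-\frac q{k-1}R_\pi\Bigr\|_F+\bigl|\Av\ip{e_{\hat\sigma_X}}{R_\pi e_X}-\Gamma\bigr|
\end{equation}
has expectation at most $C(\eta+1/n)^c$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:agree} to $\tilde\mu=R_\pi^{-1}\hat\mu$, with $v$ of order $\sqrt n$ and with $\xi$ consisting of $\pi$ and the auxiliary randomness. It shows that $\tilde\mu$, $\mu^+$ and $\mu^v$ are within $C(\eta+1/n)^c$ of one another in mean square. By \eqref{eq:local}, \eqref{eq:scalar} and independence of the tiles, $\Av\mu_X^ve_X^\top$ is within $Cn^{-c}$ of $qI/(k-1)$ in $L^1$. This bounds the first term.

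For the second term, the choice of $\hat\sigma$ gives
\[
\E\Av\ip{e_{\hat\sigma_X}}{R_\pi e_X}=\E\Av\ip{R_\pi^{-1}e_{\hat\sigma_X}}{\mu_X^+}
\geq\E\Av\Phi_1(\mu_X^+)-2\,\E\Av|\tilde\mu_X-\mu_X^+|.
\]
By Jensen's inequality and \eqref{eq:local}, this is at least $\Gamma-C(\eta+1/n)^c$. Theorem~\ref{th:optimal}(2) bounds the expected excess over $\Gamma$. Together these give the bound in $L^1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:optimal}(1)]
Proposition~\ref{prop:gain} and Lemma~\ref{lem:rounding} give an estimator with $\E(\Gamma-\ov_n)_+\leq Cn^{-c}$. Part (2) bounds $\E(\ov_n-\Gamma)_+$.
\end{proof}

\subsection{Propagation in polynomial time}

\begin{proof}[Proof of Theorem~\ref{th:efficient}]
We may assume $\Gamma(\lambda)>0$. Reserve a small fixed fraction of the nodes and label them arbitrarily. By \eqref{eq:holder}, this costs arbitrarily little. From now on $\lambda$, $\Gamma$ and $q>0$ refer to the remaining nodes.

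In a cube $B$, let $\Av_B$ be the sum over these nodes divided by $\lambda|B|$. Given estimates $(\hat\mu,\hat\sigma)$ in $B$, put $H_B=\Av_B\hat\mu_Xe_X^\top$. Call $B$ \emph{$\theta$-good}, with orientation $\pi$, if \eqref{eq:defect} computed in $B$ is at most $\theta$.

\medskip\noindent\emph{Comparing two cubes.}
Let $B,B'$ be distinct subcubes of volume $m$ in a parent cube of volume at most $m^{1+a}$, with $a$ small. We construct a matrix $\hat H$ such that
\begin{equation}\label{eq:compare}
\E\|\hat H-H_BH_{B'}^\top\|_F\leq Cm^{-c},
\end{equation}
provided that the edges used for $\hat H$ were not used to compute $\hat\mu$. All sums below omit pairs with $\kappa_{XY}<t_0$.

If $\delta<2$, take
\[
\hat H=(\lambda m)^{-2}\sum_{X\text{ in }B,\ Y\text{ in }B'}W_{XY}\,\hat\mu_X\hat\mu_Y^\top.
\]
On average $O(m)$ pairs are omitted. By \eqref{eq:W}, the conditional variance has mean $O(m^{\delta(1+a)-2})$. This gives \eqref{eq:compare}.

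Otherwise, choose $s<1$ and $a$ with $\delta(1+a-\gamma s)<1$. Let $\Y$ be the set of reserved nodes of the parent with ages in $[m^{-s},2m^{-s}]$. For $Y\in\Y$, put $w_Y(B)=\Av_BW_{XY}\hat\mu_X$. On average $O(m^{\gamma s})$ terms are omitted, and the conditional variance has mean $O(m^{\delta(1+a-\gamma s)-1})$. Hence $\E|w_Y(B)-H_Be_Y|^2\leq Cm^{-c}$. The labels of $\Y$ are independent and uniform, and $\E|\Y|\geq cm^{1-s}$. Therefore
\[
\hat H=\frac{k-1}{|\Y|}\sum_{Y\in\Y}w_Y(B)\,w_Y(B')^\top
\]
satisfies \eqref{eq:compare}.

Let $\pi_{BB'}$ maximise $\operatorname{tr}(R_\pi^\top\hat H)$. By \eqref{eq:compare}, there is $\theta_*>0$ such that the following holds except with probability $Cm^{-c}$: if $B,B'$ are $\theta_*$-good with orientations $\pi,\pi'$, then $\pi_{BB'}=\pi\pi'^{-1}$. We may take $\theta_*$ as small as we wish.

\medskip\noindent\emph{The hierarchy.}
Put $L_i=2^{d(i_0+i)}$ and $m_{i+1}=L_im_i$. A cube of level $i+1$ consists of $L_i$ children of volume $m_i$. The constants $i_0$ and then $v$ will be large. Choose $m_0\in[v,2^dv)$ so that $n/m_0$ is a power of $2^d$. Replace the last factor $L_i$ by a power of $2^d$ in $[L_i,L_i^3]$, so that the top cube is $B_n$. Since $\log m_i\geq\log v+ci^2$, every fixed power of $L_i$ is below every fixed positive power of $m_i$, for all $i$, once $v$ is large.

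In each cube of level $0$, maximise the posterior expectation of the gain by enumeration, over families with values in a fixed fine net of $\mathbb S$. By Proposition~\ref{prop:gain} and Lemma~\ref{lem:rounding}, the cube is $\theta_*/2$-good with probability at least $1-L_0^{-4}$, if $v$ is large and the net is fine enough.

In a cube of higher level, compute $\pi_{BB'}$ for all pairs of children. Look for a child whose removal leaves a consistent family, meaning that $\pi_{BB'}=\pi_B\pi_{B'}^{-1}$ for some permutations $\pi_B$. If there is one, apply $\pi_B^{-1}$ to the estimates in each remaining child. Different levels use disjoint sets of edges, and the estimates in disjoint cubes of one level are independent.

Suppose that at most one child fails to be $\theta$-good, where $\theta\leq\theta_*$. Suppose also that all comparisons between good children are correct, and that no child has more than $2\lambda m_i$ nodes. Then the search succeeds, and all children but at most two end up good with the same orientation. The parent is therefore $(\theta+C/L_i)$-good.

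Put $\theta_0=\theta_*/2$ and $\theta_{i+1}=\theta_i+C/L_i$. This sequence stays below $\theta_*$ for large $i_0$. The probability $p_i$ that a cube of level $i$ is not $\theta_i$-good satisfies
\[
p_{i+1}\leq L_i^2\bigl(p_i^2+Cm_i^{-c}\bigr).
\]
By induction $p_i\leq L_i^{-4}$ below the top level. At the top, the failure probability is at most $L_i^6(L_i^{-8}+Cm_i^{-c})$, which tends to zero. So $B_n$ is $\theta_*$-good with probability tending to one, and the overlap bound follows.

With probability tending to one, every cube of level $0$ contains $o(\log n)$ nodes, so each enumeration costs $n^{o(1)}$. There are $O(\log n)$ levels, and $L_i=n^{o(1)}$. Each level thus costs $n^{2+o(1)}$ operations.
\end{proof}

\section{The critical intensity}\label{sec:critical}

We prove Proposition~\ref{prop:critical}, assuming only (P). The second and third parts below are counterparts of percolation results in \cite{gracar2021} and \cite{rainbow}, respectively.

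\subsection{Low intensity when $\gamma<\delta/(\delta+1)$}

The informative pairs form a subgraph of the WDRCM with profile $\min(1,Ct^{-\delta})$. For this profile, unit intensity and $\gamma<\delta/(\delta+1)$, Bernoulli bond percolation has no infinite cluster when its parameter is small \cite[Theorem~1.1(a)]{gracar2021}. Site percolation clusters are dominated by bond percolation clusters with the same parameter. Hence, for small $\lambda$, the cluster of $o$ under informative pairs is finite.

Reveal the informative pairs. When this cluster lies in $B_r$, permuting its labels changes none of the observations, so the posterior mean of $e_o$ is zero. Thus $\Gamma(\lambda)=0$.

\subsection{Every intensity when $\gamma>\delta/(\delta+1)$}

For the remaining two parts, let $\sigma^*$ be a sample from the posterior law defining $M_r$. It has the same joint law with the graph as $\sigma$, and it agrees with $\sigma$ outside $B_r$. Moreover
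\begin{equation}\label{eq:replica}
\Prob(\sigma_o^*=\sigma_o)=\frac1k+\frac{k-1}k\,\E|M_r|^2,
\end{equation}
also conditionally on the age of $o$.

Given nodes $X,Y$ and a set $\mathcal Z$ of other nodes, we \emph{test} the pair by declaring the two labels equal when
\[
\frac{k-1}{|\mathcal Z|}\sum_{Z\in\mathcal Z}W_{XZ}W_{YZ}>\frac12.
\]
Given the nodes and the labels of $X,Y$, the terms are independent and the left-hand side has mean $\ip{e_X}{e_Y}$. Suppose that some infinite sequence of distinct nodes starts at $o$ and has constant label under $\sigma$. Suppose also that the tests of its consecutive pairs are correct for both $\sigma$ and $\sigma^*$. Then $\sigma^*$ is constant along the sequence. The sequence leaves $B_r$, so $\sigma_o^*=\sigma_o$.

Assume $\gamma>\delta(1-\gamma)$. Choose $\alpha>1$ and then $0<a<1-\gamma$ such that
\[
\gamma-\alpha\delta(1-\gamma+a)>a(1+\alpha).
\]
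Put $u_i=u_0^{\alpha^i}$ with $u_0$ small. Let $\Y_i$ be the set of nodes with ages in $[u_i/2,u_i]$ in the centred cube of volume $u_i^{-1-a}$. Condition on $o\in\Y_0$. The set $\Y_i$ misses some label with probability at most $k\exp(-cu_i^{-a})$.

Test $X\in\Y_i$ against $Y\in\Y_{i+1}$ using the nodes $Z$ with ages in $[1/2,1]$ and $t_0\leq\kappa_{XZ}\leq2t_0$. Their number is Poisson with mean of order $u_i^{-\gamma}$. For a large constant $C'$, all pairs satisfy $|x-y|^d\geq C'u_{i+1}^{-\gamma}$, except with probability $Cu_i^{-a}u_{i+1}^{1-\gamma}$. For such a pair, $t_0\leq\kappa_{YZ}\leq Cu_{i+1}^{\gamma-1-a}$. By \eqref{eq:W} and Chebyshev's inequality, its test fails with probability at most $Cu_i^{\gamma-\alpha\delta(1-\gamma+a)}$. The mean number of pairs is $O(u_i^{-a(1+\alpha)})$.

The probability of any failure, for $\sigma$ or for $\sigma^*$, is thus at most $C\sum_iu_i^c$. This is below $1/4$ for small $u_0$, uniformly in $r$. If there is no failure, the required sequence exists. By \eqref{eq:replica}, $q(\lambda)>0$ for every $\lambda>0$.

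\subsection{High intensity}

Discard the nodes younger than $o$ and rescale by the map of Remark~\ref{rem:scaling}. This reduces the problem to a root of age $1$. For $i\in\mathbb Z$ and $j\geq0$, consider the cell
\[
Q_{i,j}=[i2^j,(i+1)2^j)\times[0,2^j)^{d-1}\times(2^{-d(j+1)},2^{-dj}].
\]
It has volume $1-2^{-d}$, and $o\in Q_{0,0}$. Call two cells adjacent when the rectangles $[i2^j,(i+1)2^j]\times[j,j+1]$ associated with them intersect. These rectangles tile a half-plane, and the adjacency graph has bounded degree.

Test each $X\in Q_{i,j}$ against each $Y$ in an adjacent cell, using the nodes of $Q_{i+L,j}$. For a large fixed $L$, all arguments $\kappa_{XZ},\kappa_{YZ}$ lie in $[t_0,C]$. By Hoeffding's inequality, a test fails with probability at most $Ce^{-c\lambda}$, with constants independent of $\lambda$. Call a cell \emph{bad} for a labelling if it misses a label or one of its tests is incorrect. This has probability at most $p=C\lambda^2e^{-c\lambda}$, and these events have bounded range of dependence in the adjacency graph.

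An infinite path from $Q_{0,0}$ through cells that are bad for neither $\sigma$ nor $\sigma^*$ provides the required sequence. If there is no such path, then by planarity there is a finite connected set of cells, each bad for $\sigma$ or $\sigma^*$, that meets both the row $j=0$ and the column $i=0$. A set of this kind with $\ell$ cells contains some $Q_{0,j}$ with $j<\ell$. There are thus at most $C^\ell$ possibilities. At least half of its cells are bad for the same labelling, which has probability at most $2^{\ell+1}p^{c\ell}$. Summing over $\ell$ gives $\Prob(\sigma_o^*\neq\sigma_o)\leq Cp^c$ for large $\lambda$, uniformly in $r$. By \eqref{eq:replica}, $q(\lambda)\to1$, and hence $\Gamma(\lambda)\to1$. \qed

\begin{remark}[Scope of the results]
Theorems~\ref{th:optimal}--\ref{th:efficient} are not proved when (W) fails, nor for compactly supported profiles. Outside (W), Proposition~\ref{prop:critical} is a statement about information flow from infinity only. The case $\gamma=\delta/(\delta+1)$ satisfies (W), but we do not decide whether $\lambda_c>0$ there. The estimators use the ages and the profiles; the upper bound of Theorem~\ref{th:optimal}(2) applies equally when these are hidden. The exponents $c$ are not optimised.
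\end{remark}

\end{document}
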